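# RECURSIVE CONTRACTS WITH BOUNDED MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marcet and Marimon solve problems with forward-looking constraints through a saddle-point functional equation. Their 2011 sufficiency theorem assumes saddle points and unique solutions, and we show that even then the equation can generate a suboptimal plan. We bound the multipliers by one and maximize before minimizing. With compact action sets and bounded continuous returns, the resulting operator is a contraction. If shocks are atomless, or if the problem is convex, the directional derivative of the fixed point at zero weights is the exact value of the original problem, and a stationary policy with a finite-dimensional co-state generates an optimal plan. Interiority, uniqueness and lotteries are not needed. Non-convex problems with atoms are solved exactly once a promised value is attached to each atom. Attaching promises only to the $k$ largest atoms leaves errors of order $1/k$ in the objective and the constraints, and this order is sharp for our equation.

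## 1 Introduction

When today's feasible actions depend on expected future payoffs, Bellman's equation does not apply. Marcet and Marimon (2011), henceforth MM, restore recursivity by using accumulated Lagrange multipliers as a co-state. Their main result, Theorem 4, asserts that a solution of their saddle-point functional equation (**SPFE**) generates an optimal plan, provided that the generated actions are unique. To guarantee saddle points they assume convexity and interiority.

Later work has relaxed these hypotheses in part. Marcet and Marimon (2019) and Marimon and Werner (2021) replace uniqueness with a consistency condition on promised values, but still require saddle points. Pavoni, Sleet and Messner (2018) obtain a contraction when suitable bounding functions are available. Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025) allow non-convexities, in which case they solve a different problem, with lotteries.

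We solve the original problem under compactness, continuity and boundedness assumptions alone. The argument has three steps.

First, we restrict each multiplier to $[0,1]$. Some change of this kind is needed: MM's Theorem 4 is false as stated, because **SPFE** can have spurious solutions (Section 3.1). The bounded equation has exactly one solution of linear growth.

Second, we undo the bound by differentiating this solution at zero weights. For atomless shocks, and for convex problems, the derivative is the true value. In other problems the same is true after we attach promised values to the atoms of the shock distribution. If only the $k$ largest atoms receive promises, the errors in the objective and in every constraint are $O(1/k)$, uniformly over time.

Third, we recover a plan. Ties are broken by a short sequence of weight vectors, each of which is switched on when the shock passes a threshold. The weights and thresholds are chosen before the shock is seen, and their number does not depend on the number of shocks. This preserves the main computational attraction of MM's method.

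Section 2 presents the equation and Section 3 gives two examples. The main result is Theorem 2 in Section 4. Section 5 proves the contraction property, Section 6 discusses earlier work, and two technical proofs are in the Appendix.

## 2 Formulating contracts with bounded multipliers

There are $d$ returns $h_0$ and $q$ forward-looking constraints. Let $J$ be a diagonal matrix with entry 1 for returns that are summed over the infinite future, and entry 0 for returns that count for one period. The vector of values of a plan at date $t$ is
$$u_t=\mathrm E_t\sum_{n\ge0}(\beta J)^n h_0(x_{t+n},a_{t+n},s_{t+n}),\qquad\text{so that}\quad u_t=h_0+\beta J\,\mathrm E_tu_{t+1}.$$
Given a row vector of weights $\mu\in\mathbb R^d$ and $(x_0,s_0)=(x,s)$, the planner solves

$$\mathbf{PP}_\mu\qquad V_\mu(x,s)=\sup_{\{a_t\}}\ \mu u_0$$
$$\text{s.t. } a_t\in A(x_t,s_t),\quad x_{t+1}=\ell(x_t,a_t,s_{t+1}),\tag{1}$$
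$$h_1(x_t,a_t,s_t)+\beta\,\mathrm E_t\big[B(x_t,a_t,s_t,s_{t+1})\,u_{t+1}\big]\ge0,\quad t\ge 0.\tag{2}$$

Here $B$ is a $q\times d$ matrix, and the next shock has law $\rho(x,a,s,s')\,Q(ds'|s)$. MM's problem is the case $q=d$, $B=I$, $\rho=1$, $\mu\ge0$. The general form also covers repeated moral hazard with finitely many effort levels and bounded likelihood ratios, which enter through $B$.

Let $x'=\ell(x,a,s')$ and $\varphi(\mu,\gamma)=\mu J+\gamma B$. MM's equation requires a saddle point in
$$\mathbf{SPFE}\qquad W(x,\mu,s)=\min_{\gamma\ge0}\max_{a\in A(x,s)}\big\{\mu h_0+\gamma h_1+\beta\,\mathrm E\,W(x',\varphi(\mu,\gamma),s')\big\}.$$
In its basic form, our *bounded functional equation* is
$$\mathbf{BFE}\qquad W(x,\mu,s)=\max_{a\in A(x,s)}\ \min_{\gamma\in[0,1]^q}\big\{\mu h_0+\gamma h_1+\beta\,\mathrm E\,W(x',\varphi(\mu,\gamma),s')\big\}.$$
Intuitively, the bound lets the planner break a constraint at a unit fine. Shrinking the weights makes the fine prohibitive, so the candidate for $V_\mu$ is
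$$W^*(x,\mu,s)=\lim_{\theta\downarrow0}\frac{W(x,\theta\mu,s)}{\theta}.\tag{3}$$

## 3 Two examples

### 3.1 A spurious solution of SPFE

Take one return and one constraint, with $J=B=1$, $\beta=2/3$, no uncertainty and a constant state. Let
$$a\in[0,1],\qquad h_0=2a-a^2,\qquad h_1=-a.$$
Cooperation at level $a$ yields the surplus $h_0$, and must be sustained by a discounted future surplus of at least $a$. The plan $a_t\equiv1$ maximizes $h_0$ and satisfies (2) strictly, so $V_\mu=3\mu$ for $\mu\ge0$. The return is strictly concave and the problem has interior plans.

Now take $\widetilde W\equiv0$, which is continuous, convex and homogeneous of degree one. The objective in **SPFE** becomes $\mu(2a-a^2)-\gamma a$. A minimizing $\gamma$ exists only if $a=0$, and $a=0$ is a maximizer exactly when $\gamma\ge2\mu$. So saddle points exist at every $\mu\ge0$, all have $a=0$, and their value is $0$.

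Thus $\widetilde W$ satisfies **SPFE** and generates the unique plan $a_t\equiv0$. All the hypotheses of MM's Theorem 4 hold, but for $\mu>0$ this plan is not optimal. Requiring $\beta^t\widetilde W\to0$ along the path would not exclude it. **BFE** does exclude $\widetilde W$, because $\max_a\{\mu(2a-a^2)-a\}>0$ for $\mu>1/2$.

### 3.2 An indivisible reward

Shocks are i.i.d. and do not affect payoffs. The planner pays a reward $a_t\in\{0,1\}$ and minimizes its discounted cost subject to $\mathrm E_ta_{t+1}\ge p$, where $0<p<1$. In our notation,
$$h_0=(-a,a),\quad J=\mathrm{diag}(1,0),\quad B=(0,1),\quad h_1=-\beta p,\quad \mu=(1,0).$$

If shocks are uniform on $[0,1]$, the value is $\bar v=-\beta p/(1-\beta)$. The multiplier is $\gamma=1$, and at the resulting weights $(1,1)$ tomorrow's planner is indifferent between the two actions. Breaking this tie in the same way at every shock is either infeasible or wasteful. It is optimal to break it in favour of the reward exactly when $s'>1-p$. Our policy generalizes this threshold rule.

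If there are $n$ equally likely shocks, the value is $-\beta\lceil np\rceil/(n(1-\beta))$. The basic form of **BFE** cannot detect this dependence on $n$, since its shock-independent solution is the same for every distribution. For this reason we treat atoms separately.

## 4 The relationship between $\mathbf{PP}_\mu$, BFE and SPFE

### 4.1 Basic structure

A *plan* is a sequence of Borel functions $a_t(s_1,\dots,s_t)$ satisfying (1). It uses no randomization. It is *feasible* if (2) holds almost surely at every date. A supremum or maximum over the empty set is $-\infty$.

We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the sum norm. Let $H$ bound $|h_0|$, and let $b\ge1$ bound the absolute row and column sums of $B$. Put
$$M=H/(1-\beta),\qquad D=[-M,M]^d,\qquad N=d+q.$$
The values of every plan lie in $D$.

A *list* is a Borel labelling $\iota(s,s')\in\{0,1,2,\dots\}$ that, for each $s$, gives each positive label to at most one $s'$. Shocks with label 0 are *unlisted*. Let
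$$\alpha=\sup\big\{\rho(x,a,s,s')\,Q(\{s'\}|s):\ \iota(s,s')=0\big\},$$
with $\alpha=0$ if all shocks are listed. Three cases matter.

- For atomless shocks, the *empty list* $\iota\equiv0$ gives $\alpha=0$.
- In any problem, listing all atoms of $Q(\cdot|s)$ gives $\alpha=0$.
- Listing the $k$ largest atoms gives $\alpha\le(\sup\rho)/(k+1)$.

In the last two cases we label atoms by rank, breaking ties by the order of $S\subset[0,1]$. The rank of $s'$ is Borel in $(s,s')$, since it is the $Q(\cdot|s)$-integral of $1/Q(\{s''\}|s)$ over the atoms $s''$ ranked no later than $s'$.

A *choice* $c=(a,z)$ consists of an action $a\in A(x,s)$ and a promise $z_i\in D$ for each positive label $i$. Choices carry the product topology. Given functions $W(x,\mu,s)$ and $R(x,v,s)$, with $\mu\in\mathbb R^d$ and $v\in D$, put $\mu'=\varphi(\mu,\gamma)$ and
$$G=\begin{cases}W(x',\mu',s')&\text{if }\iota(s,s')=0,\\ \mu'z_i+R(x',z_i,s')&\text{if }\iota(s,s')=i\ge1,\end{cases}$$
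$$L_c(\mu,\gamma)=\mu h_0+\gamma h_1+\beta\,\mathrm E\,G,\qquad F_c(\mu)=\min_{\gamma\in[0,1]^q}L_c(\mu,\gamma).$$
We suppress the dependence of $L_c$ and $F_c$ on $(x,s)$. The general form of **BFE** is
$$W(x,\mu,s)=\max_cF_c(\mu),\qquad R(x,v,s)=\max_c\min_{|\mu|\le1}\{F_c(\mu)-\mu v\}.\tag{4}$$
With the empty list, the first equation is that of Section 2 and the second merely defines $R$.

### 4.2 Assumptions and existence of a solution to BFE

**A1.** The shock space $S$ is a Borel subset of $[0,1]$, $Q$ is a Borel transition probability, and $\rho(x,a,s,\cdot)$ is a probability density with respect to $Q(\cdot|s)$.

**A2.** The state space $X$ is a Borel subset of a Euclidean space. The sets $A(x,s)\subset\mathbb R^m$ are nonempty and compact, have a Borel graph, and are upper hemicontinuous in $x$.

**A3.** The functions $\ell,h_0,h_1,B,\rho$ are Borel, and continuous in $(x,a)$. The last four are bounded, and $0<\beta<1$.

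Taking $S\subset[0,1]$ loses nothing, because any Borel set of vector shocks can be recoded in this way. For MM's problem, these conditions follow from their basic assumptions A1–A4, provided that the data are Borel, their bound on actions is uniform in $x$, and every state admits some action. The next assumption is optional.

**A4 (convexity).** $X$ and the graph of each $A(\cdot,s)$ are convex. In $(x,a)$, the functions $\ell$ and $h_0$ are affine, $h_1$ is concave, and $B$ and $\rho$ are constant.

MM's convex problems, in which $h_0$ is only concave, reduce to **A4**. Add an action $y\in[-H,H]^d$ with $y\le h_0(x,a,s)$, and use $y$ as the return. Since $B=I$ and $\mu\ge0$, raising $y$ to $h_0$ preserves feasibility and does not lower the objective. So the value is unchanged, and optimal actions for the new problem are optimal for the old one.

**Proposition 1.** *Assume **A1–A3** and fix any list. Then (4) has exactly one Borel solution with $W/(1+|\mu|)$ and $R$ bounded. All its extrema are attained, and:*

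*(a) $W(x,\cdot,s)$ and $F_c$ are convex, with subgradients in $D$;*

*(b) $F_c(0)\le0$, so that $W(x,0,s)\le0$ and $R\le0$;*

*(c) $F_c(\mu)$ is Borel in all its arguments and upper semicontinuous in $c$, and $R$ is upper semicontinuous in $v$;*

*(d) under **A4**, $R$ is concave in $v$.*

**Proof:** See Section 5.

From now on $(W,R)$ denotes this solution. We use the following selection theorem (Kechris, 1995, Theorem 18.18).

**ST.** *Let $P$ be a Borel subset of the product of a standard Borel space and a Polish space, with compact sections in the second factor. Then the projection of $P$ on the first factor is Borel, and $P$ contains the graph of a Borel function defined on that projection.*

### 4.3 From $\mathbf{PP}_\mu$ to BFE

Define the compact sets
$$\mathcal V(x,s)=\{v\in D: R(x,v,s)=0\}.$$
Say that $c$ *generates* $v$ if $F_c(\mu)\ge\mu v$ for all $\mu\in\mathbb R^d$. By (a) and (b), this means that $F_c(0)=0$ and $v\in\partial F_c(0)$, and it is enough to check the inequality for $|\mu|\le1$. Hence $\mathcal V(x,s)$ is the set of vectors generated by some choice.

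**Lemma 1.** *The quotient in (3) decreases as $\theta\downarrow0$, and*
$$W^*(x,\mu,s)=\max_{v\in\mathcal V(x,s)}\mu v.$$
*The set $\mathcal V(x,s)$ is nonempty if and only if $W(x,0,s)=0$.*

**Proof:** Suppress $(x,s)$. Monotonicity follows from convexity and $W(0)\le0$. If $c$ generates $v$, then $W(\theta\mu)\ge F_c(\theta\mu)\ge\theta\mu v$, which gives "$\ge$". If $W(0)<0$, no choice generates anything and both sides are $-\infty$.

Suppose $W(0)=0$ and let $\theta_n\downarrow0$. Let $c_n$ attain $W(\theta_n\mu)$, and take $v_n\in\partial F_{c_n}(\theta_n\mu)\subset D$. Along a subsequence, $(c_n,v_n)\to(c,v)$. For every $\nu$,
$$F_{c_n}(\nu)\ge W(\theta_n\mu)+(\nu-\theta_n\mu)v_n.$$
Upper semicontinuity gives $F_c(\nu)\ge\nu v$, so $v\in\mathcal V$. Taking $\nu=0$ and using $F_{c_n}(0)\le0$ gives $\mu v_n\ge W(\theta_n\mu)/\theta_n$. Hence $\mu v\ge W^*(\mu)$. ■

**Lemma 2.** *Let $\mathcal U(x,s)\subset D$ be given sets. Suppose that for every $v\in\mathcal U(x,s)$ there are $a\in A(x,s)$ and a Borel function $v':S\to D$ with*
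$$v=h_0+\beta J\,\mathrm Ev',\qquad h_1+\beta\,\mathrm E[Bv']\ge0.$$
*Suppose also that, almost surely, $v'(s')$ lies in $\mathcal U(x',s')$ at listed shocks and in its convex hull at unlisted shocks. Then $\mathcal U(x,s)\subset\mathcal V(x,s)$.*

**Proof:** Section 5 shows that the right side of (4) defines a contraction $T$ on a complete space $\mathcal M$. Consider the pairs $(\widetilde W,\widetilde R)\in\mathcal M$ such that $\widetilde W(x,\mu,s)\ge\mu v$ and $\widetilde R(x,v,s)=0$ whenever $v\in\mathcal U(x,s)$. They form a closed set, which contains $(M|\mu|_1,0)$.

Take such a pair and $v\in\mathcal U(x,s)$. Choose the given action $a$, and let $z_i$ be the value of $v'$ at the shock labelled $i$, if there is one. Then $G\ge\mu'v'(s')$ almost surely, so for $\gamma\ge0$,
$$L_c(\mu,\gamma)\ge\mu v+\gamma\big(h_1+\beta\,\mathrm E[Bv']\big)\ge\mu v.$$
Thus $T$ preserves the closed set, which therefore contains the fixed point. ■

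**Theorem 1 ($\mathbf{PP}_\mu\Rightarrow$ BFE).** *Assume **A1–A3** and fix any list. The value $u_0$ of every feasible plan from $(x,s)$ belongs to $\mathcal V(x,s)$. Hence $V_\mu(x,s)\le W^*(x,\mu,s)$.*

**Proof:** The continuation of a feasible plan is feasible after almost every $s_1$. Apply Lemma 2 to the sets of feasible values, with $v'=u_1$, and then Lemma 1. ■

### 4.4 From BFE to $\mathbf{PP}_\mu$

Given a choice $c$, let $Z(s')=\mathcal V(x',s')$ if $s'$ is unlisted, and $Z(s')=\{z_i\}\cap\mathcal V(x',s')$ if $s'$ has label $i$. By Lemma 1, the inequality $R\le0$ and monotone convergence, as $\theta\downarrow0$,
$$\frac{L_c(\theta\mu,\theta\gamma)}{\theta}\ \downarrow\ L^*_c(\mu,\gamma):=\mu h_0+\gamma h_1+\beta\,\mathrm E\max_{v'\in Z(s')}\varphi(\mu,\gamma)v'.\tag{5}$$

**Lemma 3.** *If $c$ generates $v$, then $Z(s')$ is almost surely nonempty, and there is $g\in\mathbb R^q_+$ with*
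$$\mu v+\gamma g\le L_c^*(\mu,\gamma)\quad\text{for all }(\mu,\gamma)\in\mathbb R^N.\tag{6}$$

**Proof:** For $\gamma\ge0$ and small $\theta$ we have $\theta\mu v\le F_c(\theta\mu)\le L_c(\theta\mu,\theta\gamma)$. By (5), $\mu v\le L^*_c(\mu,\gamma)$. In particular $Z(s')$ is almost surely nonempty. So $L_c^*$ is finite and sublinear on $\mathbb R^N$, and is the support function of a nonempty compact convex set.

Suppose this set misses $\{v\}\times\mathbb R^q_+$. Strict separation gives $(\mu,\gamma)$ with $L_c^*(\mu,\gamma)<\inf_{g\ge0}(\mu v+\gamma g)$. This forces $\gamma\ge0$ and $L_c^*(\mu,\gamma)<\mu v$, a contradiction. ■

The next lemma turns (6) into continuation values described by finitely many parameters. For a nonempty compact $Z\subset\mathbb R^d$, let $\mathrm{lex}(Z;\mu_1,\dots,\mu_i)$ be the point obtained as follows: maximize $\mu_1v$ on $Z$, then maximize $\mu_2v$ among the maximizers, and so on, and finally maximize the coordinates $v^1,\dots,v^d$ in turn. We allow $i=0$.

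The support function of a set of maximizers is a directional derivative of the previous support function. Hence $\mathrm{lex}(\mathcal V(x,s);\cdot)$ can be computed from $W^*$ by repeated directional differentiation. For the same reason, $\mathrm{lex}$ is Borel in the weights and in any parameter on which the support function of $Z$ depends in a Borel way.

**Lemma 4.** *For $\xi\in(0,1)$, let $Z(\xi)\subset D$ be nonempty and compact, with Borel support function. Let $\Phi(\xi)$ be a bounded Borel $N\times d$ matrix. Suppose $y\in\mathbb R^N$ satisfies*
$$\lambda y\le\int_0^1\max_{v\in Z(\xi)}\lambda\Phi(\xi)v\,d\xi\quad\text{for all }\lambda\in\mathbb R^N.$$
*Then there are thresholds $0\le\tau_1\le\dots\le\tau_N\le1$ and orthonormal vectors $\lambda_1,\dots,\lambda_N$ such that*
$$y=\int_0^1\Phi(\xi)e(\xi)\,d\xi,\qquad e(\xi)=\mathrm{lex}\big(Z(\xi);\lambda_1\Phi(\xi),\dots,\lambda_{i(\xi)}\Phi(\xi)\big),$$
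*where $i(\xi)$ is the number of thresholds strictly below $\xi$. If the data are jointly Borel in $\xi$ and a parameter, then the $\tau_j$ and $\lambda_j$ can be chosen Borel in that parameter.*

**Proof:** See Appendix A.

**The policy.** At a state $(x,s)$ with a target $v\in\mathcal V(x,s)$, proceed as follows.

1. Choose $c$ generating $v$, that is, any maximizer in the equation for $R(x,v,s)$. Choose $g\ge0$ satisfying (6).

2. Let $\Pi$ be the distribution function of the next shock under this choice, and $\hat s(\xi)$ its quantile function. Apply Lemma 4 with
$$Z(\xi)=Z(\hat s(\xi)),\qquad \Phi(\xi)=\begin{pmatrix}J\\ B(x,a,s,\hat s(\xi))\end{pmatrix},\qquad y=\frac1\beta\begin{pmatrix}v-h_0\\ g-h_1\end{pmatrix}.$$
On the null set where $\hat s(\xi)\notin S$ or $Z(\xi)$ is empty, put $Z=\{0\}$ and $\Phi=0$. Since $\lambda\Phi=\varphi(\lambda)$ almost everywhere, the hypothesis of the lemma is (6).

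3. Observe $s'$. If it has label $i\ge1$, the new target is $v'=z_i$. Otherwise the new co-state and target are
$$\mathbf m'=\big(\varphi(\lambda_j):\ \tau_j<\Pi(s')\big),\qquad v'=\mathrm{lex}(\mathcal V(x',s');\mathbf m').$$

Call an atom $s'$ *split* if the interval $[\Pi(s'-),\Pi(s'))$ contains a threshold. Under **A4** we amend step 3: at a split atom, $v'$ is the average of $e(\xi)$ over that interval. This averages at most $N+1$ points, and it lies in $\mathcal V(x',s')$, which is convex by Proposition 1(b) and (d).

The admissible $c$, and then the admissible $g$, form compact sets with Borel graphs. By **ST** and Lemma 4, steps 1 and 2 can therefore be carried out by a time-invariant Borel function of $(x,v,s)$. We call any such function a *BFE policy*. It generates a plan from the initial co-state $(\mu)$, that is, from the target $v_0=\mathrm{lex}(\mathcal V(x,s);\mu)$. On the null event where $Z(s')$ is empty, the plan continues with an arbitrary Borel selection from $A$.

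**Theorem 2 (BFE $\Rightarrow\mathbf{PP}_\mu$).** *Assume **A1–A3**, and fix a list and $(x,\mu,s)$.*

*(i) Suppose that $\alpha=0$ or that **A4** holds. Then $\mathcal V(x,s)$ is exactly the set of values of feasible plans, and*
$$V_\mu(x,s)=W^*(x,\mu,s).$$
*A feasible plan exists if and only if $W(x,0,s)=0$. In that case every BFE policy generates a solution to $\mathbf{PP}_\mu$.*

*(ii) In general, let*
$$\delta=\frac{2\beta MN}{1-\beta}\,\alpha.$$
*If $W(x,0,s)=0$, as is the case whenever a feasible plan exists, then every BFE policy generates a plan with*
$$\mu u_0\ \ge\ W^*(x,\mu,s)-|\mu|_1\delta\ \ge\ V_\mu(x,s)-|\mu|_1\delta.$$
*Under this plan, every component of the left side of (2) is at least $-b\delta$, almost surely and at every date.*

Since all atoms can be listed, part (i) applies to every problem satisfying **A1–A3**. For atomless shocks, and for convex problems, it applies with the empty list.

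**Proof:** Start a BFE policy from any $v_0\in\mathcal V(x,s)$. By Lemma 3 and induction, $v_t\in\mathcal V(x_t,s_t)$ almost surely. At each step Lemma 4 gives
$$v=h_0+\beta J\int_0^1e\,d\xi,\qquad h_1+\beta\int_0^1Be\,d\xi=g\ge0.\tag{7}$$

We compare $e(\xi)$ with the target $v'(\hat s(\xi))$ that the policy assigns. We always have $\Pi(\hat s(\xi)-)\le\xi\le\Pi(\hat s(\xi))$. Unless $\hat s(\xi)$ is a split atom, the same thresholds therefore lie below $\xi$ and below $\Pi(\hat s(\xi))$. At a shock labelled $i$, both points equal $z_i$. So, outside a null set, they differ only at unlisted split atoms.

There are at most $N$ such atoms, each of probability at most $\alpha$. Hence
$$\int_0^1|e(\xi)-v'(\hat s(\xi))|\,d\xi\le\epsilon:=2MN\alpha.$$
Since $\hat s(\xi)$ has the law of the next shock when $\xi$ is uniform, (7) yields
$$|v_t-h_0-\beta J\,\mathrm E_tv_{t+1}|\le\beta\epsilon,\qquad h_1+\beta\,\mathrm E_t[Bv_{t+1}]\ge-\beta b\epsilon.\tag{8}$$
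Under **A4**, averaging over an atom leaves both integrals in (7) unchanged, because $\Phi$ is constant on the atom. Then (8) holds with $\epsilon=0$.

Let $\Delta=\sup_t\operatorname{ess\,sup}|u_t-v_t|$, which is at most $2M$. From $u_t=h_0+\beta J\,\mathrm E_tu_{t+1}$ and (8) we get $\Delta\le\beta\epsilon+\beta\Delta$. Hence $\Delta\le\beta\epsilon/(1-\beta)$, and
$$h_1+\beta\,\mathrm E_t[Bu_{t+1}]\ge-\beta b(\epsilon+\Delta)\ge-\frac{b\beta\epsilon}{1-\beta}.$$
For $v_0=\mathrm{lex}(\mathcal V(x,s);\mu)$, Lemma 1 gives $\mu v_0=W^*(x,\mu,s)$. Together with Theorem 1, this proves (ii).

Under the hypotheses of (i) we have $\epsilon=0$, so the plan is feasible and $u_0=v_0$. Every point of $\mathcal V(x,s)$ is thus a feasible value. Theorem 1 gives the converse, and Lemma 1 gives the remaining claims. ■

**Corollary 2.1 (lotteries).** *Assume **A1–A3** and take the empty list. Then $W^*$ is the value of the problem in which plans may also depend on an independent uniform public signal drawn each period. When that problem is feasible, its BFE policies solve it exactly.*

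**Proof:** Append the signal to the shock, which becomes atomless. The original solution of **BFE**, viewed as independent of the signal, solves the new equation. Apply Proposition 1 and Theorem 2(i). ■

The order of the error relative to $W^*$ in Theorem 2(ii) cannot be improved.

**Proposition 2.** *In the example of Section 3.2, take $k+1$ equally likely shocks, $p=1/(2k+2)$, and any list with at most $k$ positive labels. Then $\alpha=1/(k+1)$. Every plan that violates no constraint by as much as $\beta\alpha/2$ has*
$$\mu u_0\le W^*-\frac{\beta\alpha}{2(1-\beta)}.$$

**Proof:** Let $\mathcal U=\{(\bar v,0),(\bar v-1,1)\}$. Let $v'$ be the midpoint of $\mathcal U$ at one unlisted shock, and $(\bar v,0)$ elsewhere. Then $\mathrm Ev'=(\bar v-p,p)$. Since $\beta(\bar v-p)=\bar v$, the actions $a=0$ and $a=1$ verify the hypothesis of Lemma 2 for the two points of $\mathcal U$. So $W^*\ge\bar v$.

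A violation smaller than $\beta\alpha/2=\beta p$ means that $\mathrm E_ta_{t+1}>0$, and hence $\mathrm E_ta_{t+1}\ge\alpha$. The value of the plan is then at most $-\beta\alpha/(1-\beta)=\bar v-\beta\alpha/(2(1-\beta))$. ■

### 4.5 The relationship between BFE and SPFE

We now show that **BFE** selects the right solution of MM's equation, and that our co-state extends theirs.

**Theorem 3.** *Assume **A1–A3** and take the empty list.*

*(i) With the value $-\infty$ allowed,*
$$W^*(x,\mu,s)=\max_{a\in A(x,s)}\inf_{\gamma\ge0}\big\{\mu h_0+\gamma h_1+\beta\,\mathrm E\,W^*(x',\varphi(\mu,\gamma),s')\big\}.\tag{9}$$

*(ii) Let $\widetilde W$ be a Borel solution of (9), or of **SPFE**, that is homogeneous of degree one in $\mu$ and bounded for $|\mu|\le1$. Then $\widetilde W\le W^*$. If $B\ge0$, this also holds for solutions defined only for $\mu\ge0$.*

*(iii) Let $\mu\ne0$, let $v$ maximize $\mu v$ on $\mathcal V(x,s)$, and let $a$ generate $v$. Then $a$ attains the maximum in (9). If $\gamma$ attains the corresponding infimum, step 2 of the policy may take $\tau_1=0$ and $\lambda_1$ proportional to $(\mu,\gamma)$.*

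**Proof:** (i) By the subgradient formula for directional derivatives,
$$\max\{\mu v: a\text{ generates }v\}=\inf_{\theta>0}\frac{F_a(\theta\mu)}\theta,$$
both sides being $-\infty$ if $F_a(0)<0$. By (5), the right side equals
$$\inf_{\theta>0}\ \min_{\gamma\in[0,1/\theta]^q}\frac{L_a(\theta\mu,\theta\gamma)}\theta=\inf_{\gamma\ge0}L_a^*(\mu,\gamma).$$
Now maximize over $a$ and use Lemma 1.

(ii) At a saddle point the two orders of optimization agree, so a solution of **SPFE** solves (9). Bounding $\gamma$ raises the infimum, so $\widetilde W$ is at most the right side of **BFE** evaluated at $\widetilde W$. With $r$ and $\hat\beta<1$ as in Section 5, let $\Delta=\sup(\widetilde W-W)^+/(r+|\mu|)$, which is finite. Estimate (10) below gives $\Delta\le\hat\beta\Delta$. Hence $\widetilde W\le W$, and homogeneity gives $\widetilde W\le W^*$. If $B\ge0$, the argument can be confined to nonnegative weights, which $\varphi$ preserves.

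(iii) The first claim follows from the proof of (i). If $\gamma$ attains the infimum, then (6) gives $\mu v+\gamma g\le L_a^*(\mu,\gamma)=\mu v$. As $\gamma g\ge0$, (6) holds with equality at $(\mu,\gamma)$. This is what the first step of Appendix A requires for the stated choice. ■

In case (iii), the first component of the new co-state is MM's $\varphi(\mu,\gamma)$, up to scale. If $W^*(x',\cdot,s')$ is differentiable there, the new target is its gradient and the other components play no role.

Theorems 1 and 2 also supply the condition missing from MM's Theorem 4. A feasible plan that attains a solution $\widetilde W$ of **SPFE** is optimal if $\widetilde W=W^*$ at the initial state. For atomless shocks, or under **A4**, this condition is also necessary.

## 5 BFE and the contraction mapping

Fix $r>\beta b/(1-\beta)$ and put $\hat\beta=\beta(1+b/r)<1$. Taking $r$ large makes $\hat\beta$ as close to $\beta$ as we wish. Define
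$$\|(W,R)\|=\max\Big\{\sup\frac{|W(x,\mu,s)|}{r+|\mu|},\ \sup\frac{|R(x,v,s)|}{r+1}\Big\}.$$
Let $\mathcal M$ be the set of Borel pairs of finite norm such that:

- for each $s$, $W$ is upper semicontinuous in $(x,\mu)$ and $R$ is upper semicontinuous in $(x,v)$;
- $W$ is convex in $\mu$, and $M$-Lipschitz in $\mu$ for the norm $|\cdot|_1$;
- $W(x,0,s)\le0$ and $R\le0$.

These properties survive limits in norm, so $\mathcal M$ is complete. Let $T$ be the operator defined by the right side of (4).

**Theorem 4.** *Assume **A1–A3** and fix any list. Then $T$ is a contraction of $\mathcal M$ with modulus $\hat\beta$. If $(W_n,R_n)$ are its iterates from any point of $\mathcal M$, then*
$$n\,W_n(x,\mu/n,s)\longrightarrow W^*(x,\mu,s).$$

**Proof:** Appendix B shows that $T$ maps $\mathcal M$ into itself. Suppose that $\widetilde W\le W+\Delta(r+|\mu|)$ and $\widetilde R\le R+\Delta(r+1)$, with $\Delta\ge0$. For $\gamma\in[0,1]^q$ we have $|\varphi(\mu,\gamma)|\le|\mu|+b$. Since $b\ge1$, it follows that $\widetilde G\le G+\Delta(r+|\mu|+b)$ at both listed and unlisted shocks. Therefore
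$$\widetilde L_c(\mu,\gamma)\le L_c(\mu,\gamma)+\hat\beta\,\Delta\,(r+|\mu|).\tag{10}$$
This inequality survives the optimizations in (4), where the equation for $R$ uses only $|\mu|\le1$. Exchanging the two pairs proves the contraction property.

Finally, $n|W_n(x,\mu/n,s)-W(x,\mu/n,s)|=O(n\hat\beta^n)$, so the limit follows from (3). ■

**Proof of Proposition 1:** The fixed point of $T$ solves (4). Estimate (10) holds for any two Borel pairs of finite norm, which gives uniqueness in that class. Properties (a)–(c) and the attainment of the extrema are established in Appendix B.

Under **A4**, suppose that $W$ is concave in $x$ and $R$ is concave in $(x,v)$. Then $L_c$ is concave in $(x,c)$ for $\gamma\ge0$. Concavity is preserved by taking infima and by maximizing over a correspondence with convex graph. So $T$ preserves this nonempty closed subset of $\mathcal M$, which gives (d). ■

## 6 Related work

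The co-state and its law of motion are due to MM. Messner and Pavoni (2004) showed that ties can produce wrong plans. Marimon, Messner and Pavoni (2011) propose breaking ties by directional derivatives, and Cole and Kubler (2012) use lotteries over the extreme points of a flat. Marimon and Werner (2021) and Marcet and Marimon (2019) select subgradients consistently over time. Our policy draws on all three ideas, but needs neither lotteries nor saddle points.

The closest results are those of Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025), who link the sup-inf order in (9) to public randomization. The latter work with finite sets of shocks and actions, and recover lotteries by a subgradient algorithm. Corollary 2.1 extends their value result to general shocks and compact action sets, with an exact policy described by finitely many parameters. Theorem 2 treats the problem without lotteries. That operators of this kind can have several fixed points is known from Abreu, Pearce and Stacchetti (1990) and from Bloise and Siconolfi. Section 3.1 shows that it happens under the hypotheses of MM's 2011 theorem.

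Pavoni, Sleet and Messner (2018) prove a contraction property for the dual operator between suitable bounding functions. We avoid such conditions by changing the operator. Bounding multipliers is the dual form of the classical linear penalty, and weighted norms are standard (Boyd, 1990). Renner and Scheidegger (2022) use a penalty to avoid computing the set of feasible promises. Altarovici, Bokanowski and Zidani (2013) recover a constrained value from a level set of an unconstrained one.

Lemma 2 is a self-generation argument in the manner of Abreu, Pearce and Stacchetti, who also exploit atomless signals. Messner, Pavoni and Sleet (2012) combine promises and multipliers by dualizing selected constraints. When shocks are discrete and all are listed, our equation for $R$ is a penalized promised-utility recursion, and the gain is only that it is a contraction on a fixed domain.

Lemma 4 is a version of the lexicographic bang-bang principle of Olech (1966), and its proof is in the spirit of Artstein (1990). We prove it because we need this parametrization and its measurability. The count of split atoms is the Shapley–Folkman argument (Starr, 1969).

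## 7 Concluding remarks

Under **A1–A3**, bounding the multipliers gives an equation with a unique solution of linear growth, which can be computed by iteration. With atomless shocks or convexity, this solution determines the exact value and an optimal plan, using MM's own weights as the argument of the value function. Otherwise, promises are needed only at atoms.

Two limitations remain. Returns must be bounded. Also, although $W_n$ converges geometrically, we give no rate for the passage from $W$ to its derivative $W^*$, and our policy is defined from the exact fixed point.

## APPENDIX

### Appendix A (Proof of Lemma 4)

Put $\tau_0=0$ and $Z_0=Z$. Once $\lambda_1,\dots,\lambda_i$ have been chosen, let $Z_i(\xi)$ be the set of maximizers of $\lambda_i\Phi(\xi)v$ on $Z_{i-1}(\xi)$. Define
$$e_i(\xi)=\mathrm{lex}(Z_i(\xi)),\qquad \sigma_i(\lambda,\xi)=\max_{v\in Z_i(\xi)}\lambda\Phi(\xi)v,\qquad y_i=y-\sum_{j<i}\int_{\tau_j}^{\tau_{j+1}}\Phi e_j\,d\xi.$$
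We choose the thresholds and vectors inductively so that
$$\lambda y_i\le\int_{\tau_i}^1\sigma_i(\lambda,\xi)\,d\xi\quad\text{for all }\lambda.\tag{11}$$
For $i=0$ this is the hypothesis.

Suppose (11) holds for $i$. For $1\le j\le i$, the function $\lambda_j\Phi(\xi)v$ is constant on $Z_i(\xi)$. Applying (11) to $\pm\lambda_j$ gives
$$\lambda_jy_i=\int_{\tau_i}^1\lambda_j\Phi e_i\,d\xi.\tag{12}$$
If $i=N$, the $\lambda_j$ form a basis. Then (12) says that $y_N=\int_{\tau_N}^1\Phi e_N\,d\xi$, which is the conclusion of the lemma.

If $i<N$, define for $\tau\in[\tau_i,1]$
$$\Psi(\tau,\lambda)=\int_{\tau_i}^\tau\lambda\Phi e_i\,d\xi+\int_\tau^1\sigma_i(\lambda,\xi)\,d\xi-\lambda y_i.$$
This function is continuous, and positively homogeneous in $\lambda$. By (12), it does not change when a linear combination of $\lambda_1,\dots,\lambda_i$ is added to $\lambda$.

Let $f(\tau)$ be the minimum of $\Psi(\tau,\cdot)$ over the Euclidean unit vectors orthogonal to $\lambda_1,\dots,\lambda_i$. Then $f$ is continuous, and $f(\tau_i)\ge0$ by (11). Also $f(1)\le0$, because $\Psi(1,\cdot)$ is linear. We may therefore choose $\tau_{i+1}\in[\tau_i,1]$ and such a unit vector $\lambda_{i+1}$ with
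$$\Psi(\tau_{i+1},\lambda_{i+1})=f(\tau_{i+1})=0.\tag{13}$$

It follows that $\Psi(\tau_{i+1},\cdot)$ is nonnegative on $\mathbb R^N$ and vanishes at $\lambda_{i+1}$. Its derivative at $\lambda_{i+1}$ in any direction $\lambda$ is thus nonnegative. The corresponding derivative of $\sigma_i(\cdot,\xi)$ is $\sigma_{i+1}(\lambda,\xi)$. By dominated convergence,
$$0\le\int_{\tau_{i+1}}^1\sigma_{i+1}(\lambda,\xi)\,d\xi-\lambda y_{i+1},$$
which is (11) for $i+1$.

Finally, suppose the data depend on a parameter and the earlier choices are Borel in it. Then $\sigma_i$ and $e_i$ are Borel, being iterated directional derivatives, and so is $\Psi$. The function $f$ is Borel by **ST**, applied to the sublevel sets of $\Psi$ on the sphere. The pairs satisfying (13) form a nonempty compact set with Borel graph, so **ST** provides a Borel choice. ■

### Appendix B ($T$ maps $\mathcal M$ into itself)

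Let $(W,R)\in\mathcal M$. The function $L_c(\mu,\gamma)$ is Borel in all its arguments, since it is obtained by integrating a Borel function against a Borel kernel. It is finite and convex in $(\mu,\gamma)$, and hence continuous in these variables. In $\mu$ it is Lipschitz for $|\cdot|_1$, with constant $H+\beta M=M$.

It follows that the minimum defining $F_c$ is attained, and that $F_c$ and $\sup_cF_c$ are convex and $M$-Lipschitz. Their subgradients therefore lie in $D$. Moreover $F_c(0)\le L_c(0,0)\le0$, which gives the sign conditions. Since $F_c(0)$ is uniformly bounded, $T(W,R)$ has finite norm.

For fixed $(s,s')$, the integrand $\rho G$ is upper semicontinuous in $(x,c,\mu,\gamma)$. It is uniformly bounded when $(\mu,\gamma)$ is bounded. By Fatou's lemma, $L_c(\mu,\gamma)$ is upper semicontinuous in $(x,c,\mu,\gamma)$.

Minimizing over $\gamma$, and over $|\mu|\le1$, preserves upper semicontinuity. It also preserves Borel measurability, because these minima are infima over rational points.

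The set of choices is nonempty, compact, metrizable and upper hemicontinuous in $x$. So the maxima in (4) are attained and are upper semicontinuous. The set on which such a maximum is at least a given number is the projection of a Borel set with compact sections. It is Borel by **ST**. ■

## REFERENCES

Abreu, D., D. Pearce and E. Stacchetti (1990): "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring," *Econometrica* 58, 1041–1063.

Altarovici, A., O. Bokanowski and H. Zidani (2013): "A General Hamilton–Jacobi Framework for Non-linear State-Constrained Control Problems," *ESAIM: Control, Optimisation and Calculus of Variations* 19, 337–357.

Artstein, Z. (1990): "Yet Another Proof of the Lyapunov Convexity Theorem," *Proceedings of the American Mathematical Society* 108, 89–91.

Bloise, G. and P. Siconolfi (2022): "A Negishi Approach to Recursive Contracts," *Econometrica* 90, 2821–2855.

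Boyd, J. H. (1990): "Recursive Utility and the Ramsey Problem," *Journal of Economic Theory* 50, 326–345.

Cole, H. and F. Kubler (2012): "Recursive Contracts, Lotteries and Weakly Concave Pareto Sets," *Review of Economic Dynamics* 15, 479–500.

Kechris, A. S. (1995): *Classical Descriptive Set Theory.* New York: Springer.

Marcet, A. and R. Marimon (2011): "Recursive Contracts," working paper, version of January 2011.

Marcet, A. and R. Marimon (2019): "Recursive Contracts," *Econometrica* 87, 1589–1631.

Marimon, R., M. Messner and N. Pavoni (2011): "Solving Recursive Contracts with Non-unique Solutions," European University Institute.

Marimon, R. and J. Werner (2021): "The Envelope Theorem, Euler and Bellman Equations, without Differentiability," *Journal of Economic Theory* 196, 105309.

Messner, M. and N. Pavoni (2004): "On the Recursive Saddle Point Method," IGIER Working Paper 255.

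Messner, M., N. Pavoni and C. Sleet (2012): "Recursive Methods for Incentive Problems," *Review of Economic Dynamics* 15, 501–525.

Olech, C. (1966): "Extremal Solutions of a Control System," *Journal of Differential Equations* 2, 74–101.

Pavoni, N., C. Sleet and M. Messner (2018): "The Dual Approach to Recursive Optimization: Theory and Examples," *Econometrica* 86, 133–172.

Renner, P. and S. Scheidegger (2022): "Machine Learning for Dynamic Incentive Problems," SSRN Working Paper 3282487.

Shen, C., F. Kübler and Z. Zhou (2025): "Recursive Contracts in Non-convex Environments," arXiv:2511.20303, revised 2026.

Starr, R. M. (1969): "Quasi-Equilibria in Markets with Non-convex Preferences," *Econometrica* 37, 25–38.
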